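# Exact thresholds for identifying zero, constant and varying coefficients in high dimensional time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a sparse regression with time varying coefficients, one wants to know which coefficients are zero, which are constant and which vary. We determine how large the constants and the variations must be for this to be possible, including the leading constants of both thresholds. The errors are martingale differences with bounded conditional variance and need not have higher moments. The covariates may be correlated and may depend on past errors. They satisfy a local restricted eigenvalue condition, but no mixing, stationarity or sparsity of their precision matrix is assumed. The thresholds turn out to be those of the Gaussian white noise model. Above them, a polynomial time kernel method recovers the structure with probability tending to one. Below either of them, every method fails, even for independent Gaussian observations. The method combines predictable debiasing weights that have the oracle variance with a kernel test that keeps the Gaussian error exponents under two moments.

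**MSC 2020 subject classifications:** Primary 62G10, 62M10; secondary 62C20, 62J07.

**Keywords and phrases:** Time varying coefficient model, structural identification, sharp threshold, kernel smoothing, heavy tails, feedback, online debiasing.

## 1. Introduction

Time varying coefficient models describe regression relations that change over the period of observation. In applications with many lags and many explanatory series, the main findings are usually qualitative: some variables have no effect, some have a stable effect, and some have an effect that changes. This paper asks when such findings can be made reliably.

Lee and Mammen [19] showed that penalized kernel smoothing identifies this structure in high dimensions. Their theory allows conditionally heteroskedastic errors with only two moments, and covariates that depend on past responses. It assumes that the covariates are mixing and have a Lipschitz second moment matrix. Suppose that $s$ of the $p$ coefficients are nonzero and that they are twice differentiable. Their Theorem 3.4 then needs all nonzero coefficients, and all nonzero departures from constancy, to be of larger order than $s^{6/5}(\log p/n)^{2/5}$. It leaves open how much signal is really necessary, and how much of the requirement is due to heavy tails or to dependence.

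Exact answers are known in idealized models. Ermakov [11] found the sharp constant for testing a smooth signal in Gaussian white noise. Ingster and Stepanova [15] and Butucea and Stepanova [3] found sharp boundaries for selecting among many such signals. For constant coefficients, see Butucea et al. [2] for Gaussian sequences and Ndaoud and Tsybakov [22] for independent isotropic designs. For varying coefficients, tests in fixed dimension are studied in [12, 25], minimax estimation in [17], and the three-way classification for longitudinal data in [21]. Bodelet et al. [1] obtain pointwise inference for high dimensional time series under local stationarity, near-epoch dependence and more than four moments. To our knowledge, even the order of the identification threshold was unknown for regressions with feedback and two moments.

Our main contribution is to find the thresholds exactly. Let $\sigma^2$ bound the conditional error variance. Let $\omega$ bound the diagonal of the local precision matrix of the covariates, in a sample sense defined below. For Sobolev smoothness $\beta$ and radius $L$, put
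$$q_n=\sqrt{2\log p}+\sqrt{2\log s},\qquad c_\beta=\sqrt{\pi(2\beta+1)(4\beta+1)},\qquad b=\Big(\frac{\sigma^2\omega\,q_n}{c_\beta L^2n}\Big)^{2/(4\beta+1)}.$$
The thresholds for variation and for nonzero constants are
$$\rho_V=\sqrt{4\beta+1}\;L\,b^{\beta},\qquad \rho_I=\sigma\sqrt{\omega/n}\;q_n. \tag{1.1}$$
For $\beta=2$ their orders are $(\log p)^{2/9}n^{-4/9}$ and $(\log p/n)^{1/2}$, and $s$ may grow almost as fast as $n^{1/5}$. The lower bound already holds for independent Gaussian data. In the minimax sense, therefore, heavy tails, conditional heteroskedasticity and feedback do not change even the leading constant.

Our second contribution is a way to remove the other coefficients under feedback. Debiasing weights as in [16, 24] are computed from the whole design. Under feedback they depend on the errors that they multiply. Deshpande et al. [9, 10] introduced predictable weights for this reason. We generate such weights by iterative soft thresholding [6] and prove a pathwise energy inequality for them. It gives the oracle variance even if the design reacts adversarially to the past. As in Gregory et al. [14], the debiased estimates are then smoothed in a second step.

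Our third contribution is the test used in that step. We multiply each debiased estimate by its one-sided kernel forecast and apply an influence function in the manner of Catoni [5]; see [23] for its use with martingales. False claims must be controlled at level about $1/p$, and misses at level about $1/s$. To be sharp for both, we use a family of inequalities that interpolates between those of Catoni and of Delyon [7].

Section 2 describes the model and the method. Section 3 states the results, and Section 4 discusses computation. The proofs are in the Appendix.

## 2. Model and methodology

We observe
$$Y_i=\sum_{j=1}^pX_i^{(j)}m_j(i/n)+\epsilon_i=\mathbf X_i^\top\mathbf m(i/n)+\epsilon_i,\qquad 1\le i\le n. \tag{2.1}$$
Write $|\cdot|_q$ for vector norms, $\|g\|$ for the $L_2[0,1]$ norm, and $\|g\|_c=\|g-\int g\|$. The sets to be identified are
$$V^0=\{j:\|m_j\|_c>0\},\qquad I^0=\{j:\|m_j\|_c=0,\ \|m_j\|>0\}.$$

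Put $\ell=\log(np)$ and $h=1/\lceil n^{1/(2\beta+1)}\rceil$. The method uses the quantities in (1.1) and the parameters $\Lambda,\tau,\mu,\vartheta$ of Section 3.1. There $\Lambda$ bounds restricted eigenvalues on windows of length $\tau$, with tolerance $\mu$, and $\vartheta^2$ is the limit of $\log s/\log p$. We also fix an arbitrarily small $\eta\in(0,1)$.

**Step 1: pilot estimator.** Divide $(0,1]$ into *cells* $((l-1)h,lh]$. Let $\tilde{\mathbf m}$ minimize
$$n^{-1}\sum_i\{Y_i-\mathbf X_i^\top\mathbf g(i/n)\}^2+\lambda_1\sum_j\|g_j\|,\qquad \lambda_1=\ell^2(nh)^{-1/2},$$
over functions $g_j$ that are polynomials of degree less than $\beta$ on each cell. This is a version of the group LASSO in [19] with disjoint windows.

**Step 2: predictable debiasing.** Let $T$ be the smallest multiple of $1/h$ with $H:=Tb\ge\ell^6$. Divide $(0,1]$ into *bins* $U_k=((k-1)/T,k/T]$. Put
$$R=\lfloor n/(T\tau)\rfloor,\qquad J=R-\lceil\ell^2\rceil,\qquad \kappa=2\mu(1+4\Lambda\sqrt\omega),\qquad \sigma_T^2=\frac{\sigma^2\omega}{J\tau}.$$

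Fix a coefficient $j$ and a bin $k$. Split the first $R\tau$ observations of the bin into $R$ consecutive *periods* of length $\tau$. Let $\hat{\boldsymbol\Sigma}_t$ be the average of $\mathbf X_i\mathbf X_i^\top$ over period $t$. Starting from $\mathbf a_1=0$, compute
$$\mathbf a_{t+1}=\mathcal S_\kappa\big(\mathbf a_t+\Lambda^{-1}\{\iota_t\mathbf e_j-\hat{\boldsymbol\Sigma}_t\mathbf a_t\}\big),\qquad \iota_t=1(t\le J). \tag{2.2}$$
Here $\mathbf e_j$ is the $j$th unit vector, and $\mathcal S_\kappa$ applies $x\mapsto\operatorname{sign}(x)(|x|-\kappa)_+$ to each coordinate. For $i$ in period $t$ put $w_i=\mathbf X_i^\top\mathbf a_t$. This weight depends only on $\mathbf X_1,\dots,\mathbf X_i$. Summing over the $R$ periods, define
$$y_{jk}=T\int_{U_k}\tilde m_j+\frac1{J\tau}\sum_iw_i\{Y_i-\mathbf X_i^\top\tilde{\mathbf m}(i/n)\},\qquad y_j=(y_{jk})_{k\le T}.$$

**Step 3: classification.** We use the one-sided half of the optimal testing kernel of [11]:
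$$K(x)=\frac1\pi\int_0^1(1-u^{2\beta})\cos(ux)\,du,\qquad A_{kl}=\frac1HK\Big(\frac{k-l}H\Big)1(l<k),\quad 1\le k,l\le T.$$
Put
$$\theta=\vartheta+\eta,\qquad \alpha_1=\frac{2+\theta}6,\qquad \psi(x)=\log(1+x+\alpha_1x^2),$$
$$F=\frac{2\beta}{c_\beta\sqrt b},\qquad \lambda=\frac{\sqrt{2\log p}}F,\qquad \lambda_0=\sqrt{\frac{2\log p}T},\qquad M=H^{1/2}b^{-1/4}.$$
Let $[x]_a$ denote coordinatewise clipping to $[-a,a]$. For $x\in\mathbb R^T$, form the forecasts $f=A[x]_M$ and the statistics
$$W(x)=\sum_k\big\{\psi(\lambda f_k[x_k]_{\sqrt T})-\alpha_1\lambda^2f_k^2\big\},\qquad W_0(x)=\max_\pm\sum_k\big\{\psi(\pm\lambda_0x_k)-\alpha_1\lambda_0^2\big\}.$$

Large local deviations are treated separately. A *run* is a set of at most $H$ consecutive indices. We say that $x$ has a *cluster* if some run contains at least $\lceil\ell\rceil$ indices with $|x_k|>2H$.

Let $\mathcal C$ be the set of integer multiples of $(n^2b)^{-1/4}$ in $[-L,L]$. The estimated structure is as follows.

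- $\hat V$ contains $j$ if, for every $c\in\mathcal C$, the vector $x=(y_j-c\mathbf 1)/\sigma_T$ has a cluster or satisfies $W(x)>(1+\eta)\log p$.
- $\hat I$ contains $j\notin\hat V$ if $x=y_j/\sigma_T$ has a cluster or satisfies $W_0(x)>(1+\eta)\log p$.

## 3. Theoretical properties

### 3.1. Exact identification thresholds

Fix an integer $\beta\ge1$, positive constants $L,\sigma,\omega,\gamma$, and $\Lambda>\max(\omega,1/\omega)$. The positive integers $p,s,\tau$ and the number $\mu>0$ depend on $n$. Let $1/n\le\pi_n\to0$. We make the following assumptions.

**(A1)** There is a filtration $(\mathcal F_i)$ such that $\mathbf X_i$ is $\mathcal F_{i-1}$-measurable, $\epsilon_i$ is $\mathcal F_i$-measurable, $E(\epsilon_i|\mathcal F_{i-1})=0$ and $E(\epsilon_i^2|\mathcal F_{i-1})\le\sigma^2$.

**(A2)** At most $s$ functions $m_j$ are nonzero. Each has $\beta$ weak derivatives, with $\|m_j\|\le L$ and $\|m_j^{(\beta)}\|\le L$.

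**(A3)** The following holds with probability at least $1-\pi_n$. We have $\max_i|\mathbf X_i|_\infty\le\ell$. For every set $B$ of at least $\tau$ consecutive indices and every $u\in\mathbb R^p$,
$$\max\Big\{\frac{|u|_2^2}\Lambda,\frac{|u|_\infty^2}\omega\Big\}-\mu^2|u|_1^2\ \le\ \frac1{|B|}\sum_{i\in B}(\mathbf X_i^\top u)^2\ \le\ \Lambda|u|_2^2+\mu^2|u|_1^2. \tag{3.1}$$

**(A4)** We have $p\ge n^\gamma$, $\ell=n^{o(1)}$ and $\log s/\log p\to\vartheta^2$ with $0\le\vartheta<1$. Moreover,
$$\tau\mu^2\ge\ell^5,\qquad s\mu+\frac{\sqrt s\,\tau}{nh}\le h^{1/2}n^{-\gamma}. \tag{3.2}$$

Assumption (A1) is the time series error assumption of [19]. Condition (3.1) is a restricted eigenvalue condition in the form used in [20]. The meaning of $\omega$ comes from a simple fact: a positive definite $\boldsymbol\Sigma$ satisfies $u^\top\boldsymbol\Sigma u\ge|u|_\infty^2/\omega$ for all $u$ exactly when $\max_j(\boldsymbol\Sigma^{-1})_{jj}\le\omega$.

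For the designs of Section 3.3 one may take $\tau=\lceil s^{1/3}(nh)^{2/3}\rceil$ and $\mu^2=\ell^5/\tau$. Then (3.2) holds for some $\gamma>0$ whenever
$$s\le n^{a},\qquad a<\frac25-\frac1{2\beta+1}. \tag{3.3}$$

Let $\mathcal P_n$ be the class of all models (2.1) that satisfy (A1)–(A3).

**Theorem 3.1.** *Assume (A4). With probability tending to one, uniformly over $\mathcal P_n$,*
$$\{j:\|m_j\|_c\ge(1+2\eta)\rho_V\}\subset\hat V\subset V^0,$$
$$\{j\in I^0:\|m_j\|\ge(1+2\eta)\rho_I\}\subset\hat I\subset V^0\cup I^0.$$

The theorem needs no lower bound on the remaining coefficients. Weak coefficients may be missed, but they do not cause a zero coefficient to be selected or a constant one to be declared varying.

Let $\mathcal P_n(\rho,\rho')$ be the subclass in which $\|m_j\|_c\ge\rho$ for all $j\in V^0$ and $\|m_j\|\ge\rho'$ for all $j\in I^0$. The best guaranteed probability of correct identification is
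$$\Pi_n(\rho,\rho')=\sup_{\check V,\check I}\ \inf_{P\in\mathcal P_n(\rho,\rho')}P(\check V=V^0,\ \check I=I^0),$$
where the supremum is over all estimators.

**Theorem 3.2.** *Assume (A4). For constants $c_1,c_2>0$,*
$$\lim_{n\to\infty}\Pi_n(c_1\rho_V,c_2\rho_I)=\begin{cases}1&\text{if }\min(c_1,c_2)>1,\\0&\text{if }\min(c_1,c_2)<1.\end{cases}$$
*The first limit is attained by $(\hat V,\hat I)$ with $\eta$ small enough. The second remains true if the class is restricted to independent Gaussian covariate vectors and independent Gaussian errors that are independent of the covariates.*

**Remark 3.1.** The threshold $\rho_V$ is polynomially smaller than the estimation rate $n^{-\beta/(2\beta+1)}$. A coefficient can thus be identified as varying when its variation is far below the minimax estimation error.

### 3.2. Reduction to one-dimensional problems

The next theorem describes the output of Step 2. Up to a negligible remainder, each coefficient is observed separately in martingale noise of the oracle size.

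**Theorem 3.3.** *Assume (A1)–(A4). Then $\sigma_T^2\sim\sigma^2\omega T/n$, and*
$$y_{jk}=T\int_{U_k}m_j+\sigma_T(\xi_{jk}+\delta_{jk}).$$
*For every $j$, $(\xi_{jk})_{k\le T}$ is a martingale difference sequence with conditional variances at most one. With probability tending to one, uniformly over $\mathcal P_n$, we have $\max_j|\delta_j|_2\le n^{-\gamma/2}$.*

**Remark 3.2.** It follows that $\sqrt n\,(T^{-1}\sum_ky_{jk}-\int m_j)$ is a centered variable with variance at most $\sigma^2\omega+o(1)$, plus a term $o_p(1)$. Constant coefficients are therefore estimated at the parametric rate with growing $s$, whether or not the structure is identified correctly.

### 3.3. Designs with feedback

**Proposition 3.1.** *Let $\Lambda_0<\Lambda$, $\omega_0<\omega$ and $C_0$ be positive constants, and suppose that $\ell^5/\tau\le\mu^2\le1$. Consider either of the following settings.*

*(a) Let $\mathcal H_i=\sigma(\mathbf X_t,\epsilon_t:t\le i)$. For all unit vectors $u$, $E[\exp\{(u^\top\mathbf X_i)^2/C_0\}|\mathcal H_{i-1}]\le2$. Put $\boldsymbol\Sigma_i=E(\mathbf X_i\mathbf X_i^\top|\mathcal H_{i-1})$.*

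*(b) $X_i^{(j)}=Y_{i-j}$, and $(Y_{1-p},\dots,Y_n)$ is centered Gaussian with a covariance matrix of operator norm at most $C_0$. Put $\boldsymbol\Sigma_i=E\mathbf X_i\mathbf X_i^\top$.*

*Suppose that, almost surely, each $\boldsymbol\Sigma_i$ has eigenvalues in $[1/\Lambda_0,\Lambda_0]$ and $\max_j(\boldsymbol\Sigma_i^{-1})_{jj}\le\omega_0$. Then (A3) holds for large $n$.*

In (a), the matrix $\boldsymbol\Sigma_i$ may change at every observation as an arbitrary function of past heavy-tailed errors.

Case (b) includes time varying autoregressions with $\sum_j\sup_z|m_j(z)|\le\varrho<1$ whose errors and initial values are independent $N(0,\sigma^2)$. The vector of responses is then $(\mathbf I-\mathbf B)^{-1}$ times white noise, where $\|\mathbf B\|_{\rm op}\le\varrho$. Its covariance matrix has eigenvalues between $\sigma^2(1+\varrho)^{-2}$ and $\sigma^2(1-\varrho)^{-2}$.

## 4. Numerical implementation

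Step 1 is a second order cone program. In Step 2, a product $\hat{\boldsymbol\Sigma}_t\mathbf a_t$ costs $O(\tau p)$ operations. All weights are therefore obtained in one pass through the data, with $O(np^2)$ operations and no matrix inversion. Step 3 costs $O(p|\mathcal C|T^2)$ operations. The method thus runs in time polynomial in $n$ and $p$. The powers of $\ell$ were chosen to simplify the proofs, and we make no claim about finite sample performance.

## 5. Conclusion

We have found the exact thresholds for identifying the structure of a sparse time varying coefficient model under martingale errors and feedback. They coincide with the Gaussian thresholds and are attained by a kernel method.

The thresholds are minimax over $\mathcal P_n$, so a particular design or error law may allow smaller signals. The method uses the parameters of the class, and we do not know whether the range (3.3) is the largest possible. Assumption (A3) replaces mixing, but it is not implied by the conditions of [19], because it includes an upper eigenvalue bound and concerns shorter windows. Its bound on the covariates excludes untransformed heavy-tailed lags.

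## Appendix

Throughout, $n$ is large. The constants $c,C$ and all $o(\cdot)$ terms are uniform over $\mathcal P_n$. We use the following consequences of (A4):
$$\ell\asymp\log p,\quad H\sim\ell^6,\quad R\ge n^c,\quad J\tau\sim n/T,\quad \sqrt s\,\mu\to0,\quad s\le n^{2/5}h.$$
Indeed, $ch^{6/5}\le b=o(h)$ and $\tau\le nh^{3/2}$, which give the claims on $H$, $R$ and $J$. The last claim follows from $s^{5/2}\le(s\mu)^2\sqrt s\,\tau\le nh^{5/2}$. Every fixed power of $\ell$ is negligible against every positive power of $1/b$.

We use Bernstein's inequality for martingales [13] in the following form. If the differences are bounded by $a$ and their conditional variances sum to at most $v$, then their sum is at most $C(\sqrt{v\ell}+a\ell)$ in absolute value, except with probability $e^{-6\ell}$.

### A.1. The debiasing weights

**Lemma A.1.** *If (3.1) holds, then the recursion (2.2) satisfies*
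$$\sum_{t=1}^R\mathbf a_t^\top\hat{\boldsymbol\Sigma}_t\mathbf a_t\le\omega J,\qquad \max_{t\le R}\{|\mathbf a_t|_2^2+\mathbf a_t^\top\hat{\boldsymbol\Sigma}_t\mathbf a_t\}\le C,\qquad \mathbf a_{R+1}=0.$$

*Proof.* Put $\Phi(u)=\Lambda|u|_2^2+2\mu^2|u|_1^2$. We show by induction that $\Phi(\mathbf a_t)\le4\Lambda^2\omega$. Write $a=\mathbf a_t$, $a'=\mathbf a_{t+1}$ and $Q(u)=u^\top\hat{\boldsymbol\Sigma}_tu$, so that $Q\le\Phi$. The definition of soft thresholding gives
$$|a'|_2^2+\kappa|a'|_1=\big\langle a',\,a+\Lambda^{-1}(\iota_t\mathbf e_j-\hat{\boldsymbol\Sigma}_ta)\big\rangle. \tag{A.1}$$

Let $D=1+4\Lambda\sqrt\omega$. By the induction hypothesis, the Cauchy–Schwarz inequality and the upper bound in (3.1), the right side is at most $D|a'|_2+D\mu|a'|_1$. Since $\kappa=2D\mu$, we get $\mu|a'|_1\le D/4$. Hence
$$7\mu^2|a'|_1^2\le2\Lambda\kappa|a'|_1. \tag{A.2}$$

Multiply (A.1) by $2\Lambda$ and polarize both inner products:
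$$\Lambda\big(|a'|_2^2-|a|_2^2+|a'-a|_2^2\big)+2\Lambda\kappa|a'|_1+Q(a)+Q(a')=2\iota_ta'_j+Q(a'-a).$$
By (3.1), $Q(a'-a)\le\Lambda|a'-a|_2^2+2\mu^2(|a'|_1^2+|a|_1^2)$. Together with (A.2) this yields
$$\Phi(a')-\Phi(a)+Q(a)+\{Q(a')+3\mu^2|a'|_1^2\}\le2\iota_ta_j'.$$
By the lower bound in (3.1), the term in braces is at least $(a'_j)^2/\omega$. It is also at least $\Phi(a')/\Lambda^2$. The first bound, and then the average of the two, give
$$\Phi(a')-\Phi(a)+Q(a)\le\omega\iota_t,\qquad \Big(1+\frac1{2\Lambda^2}\Big)\Phi(a')\le\Phi(a)+2\omega\iota_t.$$
The second inequality closes the induction. Summing the first proves the bound $\omega J$.

Finally, $\Phi(\mathbf a_t)$ decreases geometrically for $t>J$, so $\Phi(\mathbf a_R)\le Ce^{-c\ell^2}$. For $t=R$, the argument of $\mathcal S_\kappa$ in (2.2) has supremum norm at most $C\Phi(\mathbf a_R)^{1/2}$. This is less than $\kappa$, because $\mu\ge n^{-1/2}$. □

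### A.2. Proof of Theorem 3.3

For $u\in\mathbb R^p$ put $N(u)=(\Lambda|u|_2^2+\mu^2|u|_1^2)^{1/2}$. For vector functions put
$$P(\mathbf g)=\sum_j\|g_j\|,\qquad \|\mathbf g\|^2=\sum_j\|g_j\|^2,\qquad \|\mathbf g\|_X^2=n^{-1}\sum_i\{\mathbf X_i^\top\mathbf g(i/n)\}^2.$$
Minkowski's inequality gives $\int|\mathbf g|_1^2\le P(\mathbf g)^2$. Derivatives are taken within cells.

Let $B$ be as in (3.1), and let $\mathbf g$ be absolutely continuous on an interval $U$ that contains $i/n$ for all $i\in B$. By Minkowski's inequality and (3.1), for every $z\in U$,
$$\Big(\frac1{|B|}\sum_{i\in B}\big[\mathbf X_i^\top\{\mathbf g(i/n)-\mathbf g(z)\}\big]^2\Big)^{1/2}\le\int_UN(\mathbf g'). \tag{A.3}$$

**Lemma A.2.** *Let $\boldsymbol\Delta=\mathbf m-\tilde{\mathbf m}$. With probability tending to one,*
$$P(\boldsymbol\Delta)+hP(\boldsymbol\Delta')\le Cs\lambda_1,\qquad \|\boldsymbol\Delta\|+h\|\boldsymbol\Delta'\|\le C\sqrt s\,\lambda_1.$$

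*Proof.* Work on the event in (A3). Let $\mathbf g$ be cellwise polynomial of degree less than $\beta$, so that $\|g_j'\|\le C\|g_j\|/h$. Divide each cell into $l$ equal intervals. Apply (A.3) and the lower bound in (3.1) on each of them, and integrate over $z$. This gives
$$\|\mathbf g\|^2/\Lambda\le C\|\mathbf g\|_X^2+2(h/l)^2\int N(\mathbf g')^2+\mu^2P(\mathbf g)^2.$$
Taking $l$ to be a large constant, we obtain
$$\|\mathbf g\|\le C\{\|\mathbf g\|_X+\mu P(\mathbf g)\}. \tag{A.4}$$

Let $\mathbf m^\circ$ be the cellwise Taylor polynomial of $\mathbf m$ of degree $\beta-1$, and put $\mathbf r=\mathbf m-\mathbf m^\circ$. At most $s$ components of $\mathbf r$ are nonzero, and $\|r_j\|+h\|r_j'\|\le Ch^\beta$. By (A.3) on each cell,
$$\|\mathbf r\|_X^2\le C\int\{N(\mathbf r)^2+h^2N(\mathbf r')^2\}\le Csh^{2\beta}\le s\lambda_1^2.$$

Let $\varphi$ run over the $\beta/h$ orthonormal Legendre polynomials of the cells, and put
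$$\nu^2=\sum_\varphi\Big|n^{-1}\sum_i\epsilon_i\varphi(i/n)\mathbf X_i1(|\mathbf X_i|_\infty\le\ell)\Big|_\infty^2.$$
Martingale differences $Z_i$ in $\mathbb R^p$ satisfy $E|\sum Z_i|_\infty^2\le C\log p\sum E|Z_i|_\infty^2$ [19, Lemma A.1]. Thus $E\nu^2\le C\ell^3/(nh)$, and $\nu\le\lambda_1/4$ with probability at least $1-C/\ell$. In that case
$$\Big|n^{-1}\sum_i\epsilon_i\mathbf X_i^\top\mathbf g(i/n)\Big|\le\lambda_1P(\mathbf g)/4$$
for all $\mathbf g$ as above.

Compare the criterion at $\tilde{\mathbf m}$ and at $\mathbf m^\circ$. For $\mathbf g=\tilde{\mathbf m}-\mathbf m^\circ$ this gives
$$\tfrac12\|\mathbf g\|_X^2+\tfrac12\lambda_1P(\mathbf g)\le2\|\mathbf r\|_X^2+2\lambda_1\sqrt s\,\|\mathbf g\|.$$
Insert (A.4) and use $\sqrt s\,\mu\to0$. We get $\|\mathbf g\|_X^2+\lambda_1P(\mathbf g)\le Cs\lambda_1^2$, and then $\|\mathbf g\|\le C\sqrt s\,\lambda_1$. The lemma follows because $\boldsymbol\Delta=\mathbf r-\mathbf g$. □

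*Proof of Theorem 3.3.* Fix $j$ and $k$. Let $w_i^*=w_i$ as long as the sum of squared weights in the bin, up to and including $i$, is at most $\omega J\tau$. Put $w_i^*=0$ afterwards. These weights are bounded and $\mathcal F_{i-1}$-measurable. By (A1),
$$\xi_{jk}=(\sigma_TJ\tau)^{-1}\sum_iw_i^*\epsilon_i$$
has conditional mean zero and conditional variance at most one, given the $\sigma$-field at the end of the preceding bin.

On the event in (A3), Lemma A.1 gives $w_i^*=w_i$. The remainder is then
$$\sigma_T\delta_{jk}=\frac1{J\tau}\sum_iw_i\mathbf X_i^\top\boldsymbol\Delta(i/n)-T\int_{U_k}\Delta_j.$$
Each bin lies in one cell. Put $v_k=\int_{U_k}N(\boldsymbol\Delta')$ and $u_k=\sup_{U_k}|\boldsymbol\Delta|_1$. Let $z_t$ be the first design point of period $t$. We bound the remainder in three steps.

First, replace $\boldsymbol\Delta(i/n)$ by $\boldsymbol\Delta(z_t)$ in period $t$. By (A.3) and Lemma A.1, the error is at most $Cv_k/J$.

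Second, (2.2) gives $\hat{\boldsymbol\Sigma}_t\mathbf a_t-\iota_t\mathbf e_j=-\Lambda(\mathbf a_{t+1}-\mathbf a_t+\mathbf d_t)$ with $|\mathbf d_t|_\infty\le\kappa$. Since $\mathbf a_1=\mathbf a_{R+1}=0$, summation by parts yields
$$\Big|\frac1J\sum_{t=1}^R\langle\hat{\boldsymbol\Sigma}_t\mathbf a_t-\iota_t\mathbf e_j,\boldsymbol\Delta(z_t)\rangle\Big|\le\frac\Lambda J\sum_{t=2}^R|\mathbf a_t|_2|\boldsymbol\Delta(z_t)-\boldsymbol\Delta(z_{t-1})|_2+C\mu u_k\le\frac{Cv_k}J+C\mu u_k.$$

Third, the empirical distribution function of $z_1,\dots,z_J$ is within $C\ell^2/J$ of the uniform one on $U_k$. Therefore
$$\Big|J^{-1}\sum_{t\le J}\Delta_j(z_t)-T\int_{U_k}\Delta_j\Big|\le C\ell^2v_k/J.$$

We have $u_k\le\int_{U_k}(T|\boldsymbol\Delta|_1+|\boldsymbol\Delta'|_1)$ and $Th\ge1$. Lemma A.2 thus gives
$$T^{-1}\sum_ku_k^2\le Cs^2\lambda_1^2,\qquad T^{-1}\sum_kv_k^2\le Cs\lambda_1^2/(Th)^2.$$
Since $T/\sigma_T^2\asymp n$ and $JT\sim n/\tau$, we conclude, simultaneously for all $j$, that
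$$|\delta_j|_2\le C\sqrt n\,\lambda_1\Big(s\mu+\frac{\ell^2\sqrt s\,\tau}{nh}\Big)\le C\ell^4n^{-\gamma}\le n^{-\gamma/2}.\qquad\square$$

### A.3. An asymmetric exponential inequality

Put $\alpha_2=(1+2\theta)/6$, so that $\alpha_1+\alpha_2=(1+\theta)/2$. Write $E_{k-1}$ for conditional expectation given the past.

**Lemma A.3.** *The function $\psi$ is Lipschitz. Let $Z_1,\dots,Z_T$ be adapted and square integrable, and put $S_1=\sum E_{k-1}Z_k$ and $S_2=\sum E_{k-1}Z_k^2$. For $t>0$, with probability at least $1-2e^{-t}$,*
$$S_1-\alpha_2S_2-t/\theta\ \le\ \sum_k\psi(Z_k)\ \le\ S_1+\alpha_1S_2+t.$$

*Proof.* The quadratics $P_1(x)=1+x+\alpha_1x^2$ and $P_2(x)=1-\theta x+\theta\alpha_2x^2$ have negative discriminants. So they are positive, and $\psi'$ is bounded. Direct calculation gives
$$\frac d{dx}\{\theta\log P_1(x)+\log P_2(x)\}=\frac{2\theta(1+\theta)\alpha_1\alpha_2\,x^3}{P_1(x)P_2(x)}.$$
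The function in braces therefore has its minimum, zero, at $x=0$. Thus $e^{\psi}=P_1$ and $e^{-\theta\psi}\le P_2$.

By successive conditioning and $1+x\le e^x$, both
$$\exp\Big\{\sum\psi(Z_k)-S_1-\alpha_1S_2\Big\}\quad\text{and}\quad\exp\Big\{-\theta\Big(\sum\psi(Z_k)-S_1+\alpha_2S_2\Big)\Big\}$$
have expectation at most one. Markov's inequality finishes the proof. □

### A.4. Proof of Theorem 3.1

Put $r=(\ell/b)^{1/4}$. The definitions give
$$\lambda\to0,\qquad \lambda r^2\asymp\ell,\qquad \frac{T\rho_V^2}{\sigma_T^2}\asymp r^2,\qquad \frac T{\sigma_T^2}\,2\beta L^2b^{2\beta}\sim Fq_n. \tag{A.5}$$

Two integrations by parts show that $|K(x)|\le C/(1+x^2)$. Hence the entries of $A$ are $O(1/H)$, and its absolute row sums, absolute column sums and operator norm are bounded.

The convolution $G$ on $\ell_2(\mathbb Z)$ with weights $H^{-1}K(\cdot/H)$ has Fourier symbol $(1-(Hv)^{2\beta})_+$, $|v|\le\pi$. By Parseval's identity, its squared weights sum to $8\beta^2/(c_\beta^2H)=2F^2/T$. So every row and column of $A$ has squared length at most $F^2/T$.

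**Lemma A.4.** *Let $\xi_1,\dots,\xi_T$ be martingale differences with conditional variances at most one. Let $g\in\mathbb R^T$ be nonrandom with*
$$|g|_\infty\le C\ell r/H. \tag{A.6}$$
*For $t>0$, with probability at least $1-2e^{-t}-Ce^{-4\ell}$, all $\delta$ with $|\delta|_2\le n^{-\gamma/2}$ satisfy*
$$-(1+\theta)\log p-t/\theta-\mathcal E\ \le\ W(g+\xi+\delta)-\lambda g^\top Ag\ \le\ t+\mathcal E,$$
*where $\mathcal E=o(\ell+\lambda|g|_2^2)$ uniformly in $g$.*

*Proof.* First take $\delta=0$. Put $x=g+\xi$ and $x^*=[x]_{\sqrt T}$. Write
$$[x]_M=g+d+\zeta,\qquad E_{k-1}x_k^*=g_k+d_k^*,$$
where $d$ is predictable and $\zeta$ is a martingale difference sequence.

We have $|g|_\infty\le M/2\le\sqrt T/2$ and $E_{k-1}(|\xi_k|-a)_+\le1/(4a)$. It follows that
$$|d|_\infty\le1/M,\qquad |d|_2\le b^{-1/4}=o(r),\qquad |d^*|_2\le1.$$
Clipping is a contraction that fixes zero. Hence $E_{k-1}\zeta_k^2\le1$ and $E_{k-1}(x_k^*)^2\le1+g_k^2$. Also $|\zeta_k|\le2M$.

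By Bernstein's inequality, except with probability $Ce^{-4\ell}$,
$$\begin{aligned}
|\zeta|_2^2&\le T+CM\sqrt{T\ell}+CM^2\ell=(1+o(1))T,\\
|A\zeta|_\infty&\le C\ell M/H,\\
|g^\top A\zeta|&\le C\big(\sqrt\ell\,|g|_2+\ell M|g|_\infty\big)=o(r^2+|g|_2^2),\\
|x^*|_2&\le|g|_2+\Big\{\sum_k\min(\xi_k^2,T)\Big\}^{1/2}\le|g|_2+C\sqrt{T\ell}.
\end{aligned}$$

Next,
$$|A\zeta|_2^2\le\frac{F^2}T|\zeta|_2^2+\sum_k\zeta_kv_k,\qquad v_k=2\sum_{l<k}(A^\top A)_{kl}\zeta_l.$$
The sequence $v$ is predictable. It satisfies $|v|_2\le C|\zeta|_2$, because $A^\top A$ has bounded absolute row and column sums. By Hoeffding's lemma, $\exp(a\sum\zeta_kv_k-a^2M^2|v|_2^2/2)$ has expectation at most one for each $a>0$. Take $a=M^{-1}\sqrt{\ell/T}$. Except with further probability $e^{-4\ell}$,
$$\sum_k\zeta_kv_k\le CM\sqrt{T\ell}=o(F^2).$$

For $f=A(g+d+\zeta)$, these bounds and $H\sim\ell^6$ give
$$\langle f,g\rangle=g^\top Ag+o(r^2+|g|_2^2),\qquad |f|_2\le(1+o(1))F+C|g|_2,\qquad \lambda|f|_\infty^2=o(1).$$
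The sequence $f$ is predictable, since $A$ is strictly lower triangular. Apply Lemma A.3 to $Z_k=\lambda f_kx_k^*$. For a suitable $\mathcal E=o(\ell+\lambda|g|_2^2)$,
$$|S_1-\lambda g^\top Ag|\le\mathcal E,\qquad S_2\le\lambda^2|f|_2^2+\lambda^2|f|_\infty^2|g|_2^2\le\lambda^2|f|_2^2+\mathcal E,$$
and $\lambda^2|f|_2^2\le2\log p+\mathcal E$. As $2(\alpha_1+\alpha_2)=1+\theta$, this proves the lemma for $\delta=0$.

Finally, $\psi$ and clipping are Lipschitz, and $|f|_2\le C|x^*|_2$. Hence, for all admissible $\delta$,
$$|W(x+\delta)-W(x)|\le C\lambda|\delta|_2(|x^*|_2+|\delta|_2)=o(1+\lambda|g|_2^2).\qquad\square$$

**Lemma A.5.** *Let $\|\phi^{(\beta)}\|\le L$ and $g_k=\sigma_T^{-1}T\int_{U_k}\phi$. Suppose that every run contains fewer than $2\lceil\ell\rceil$ indices with $|g_k|>4H$. Then (A.6) holds. If moreover $u=\|\phi\|^2/\rho_V^2\ge1$, then $\lambda|g|_2^2\asymp u\ell$ and*
$$\lambda g^\top Ag\ge\{2(1+\vartheta)-o(1)\}\,u\log p.$$

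*Proof.* Let $\nabla$ be the difference operator. The $\beta$th differences of the bin averages of $\phi$ equal $T^{-\beta}$ times averages of $\phi^{(\beta)}$ against B-splines. The B-splines form a partition of unity, so Jensen's inequality gives
$$H^{2\beta}|\nabla^\beta g|_2^2\le(T/\sigma_T^2)\,b^{2\beta}\|\phi^{(\beta)}\|^2. \tag{A.7}$$
In particular $|\nabla^\beta g|_\infty\le CrH^{-\beta}$.

Fix $k\le T/2$; the other half is symmetric. Some step $i\le2\beta\lceil\ell\rceil$ satisfies $|g_{k+i}|,\dots,|g_{k+\beta i}|\le4H$. Indeed, all the indices concerned lie in one run, and each large entry excludes at most $\beta$ steps. The $\beta$th difference with step $i$ is at most $i^\beta|\nabla^\beta g|_\infty$ in absolute value. Thus
$$|g_k|\le2^{\beta+2}H+C(\ell/H)^\beta r,$$
which proves (A.6).

Now let $u\ge1$. The Sobolev interpolation inequality gives, for $i\le\beta$,
$$b^i\|\phi^{(i)}\|\le C(\|\phi\|+b^\beta L)\le C\|\phi\|.$$
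By Poincaré's inequality on the bins, $|g|_2^2=(1+O(H^{-2}))T\|\phi\|^2/\sigma_T^2\asymp ur^2$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ with support in $(0,1)$, equal to one on $[\ell b,1-\ell b]$, and with $|\chi^{(i)}|\le C(\ell b)^{-i}$. Define $g^\circ$ from $\chi\phi$ as $g$ was defined from $\phi$. Extend both vectors by zero to $\mathbb Z$. They differ on $O(\ell H)$ bins, and there
$$|g_k^\circ-g_k|\le|g_k|+\sigma_T^{-1}\int_{U_k}|\phi'|.$$
By (A.6),
$$|g^\circ-g|_2^2\le C\ell^3r^2/H+CH^{-2}|g|_2^2=o(|g|_2^2).$$
Leibniz's rule gives $b^\beta\|(\chi\phi)^{(\beta)}\|\le b^\beta L+C\|\phi\|/\ell$.

On $[-\pi,\pi]$, the symbol of $G$ is at least $1-\{\sin(v/2)/\sin(1/(2H))\}^{2\beta}$. Hence
$$\langle g^\circ,Gg^\circ\rangle\ge|g^\circ|_2^2-(1+o(1))H^{2\beta}|\nabla^\beta g^\circ|_2^2.$$
Apply (A.7) to $\chi\phi$ on the real line. Since $G$ has norm one and diagonal $O(1/H)$, we obtain
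$$2g^\top Ag\ge\frac T{\sigma_T^2}\big\{(1-o(1))\|\phi\|^2-L^2b^{2\beta}\big\}\ge(1-o(1))\,u\,\frac T{\sigma_T^2}\,4\beta L^2b^{2\beta}.$$
The claim follows from (A.5) and $\lambda Fq_n\sim2(1+\vartheta)\log p$. □

*Proof of Theorem 3.1.* We use the representation of Theorem 3.3. By the conditional Chebyshev inequality, any fixed $\lceil\ell\rceil$ entries of $\xi_j$ all exceed $H$ in absolute value with probability at most $H^{-2\lceil\ell\rceil}$. So, except with probability $pTH^{-\lceil\ell\rceil}=o(1)$, no run of any $\xi_j$ contains $\lceil\ell\rceil$ such entries. We intersect all events below with this event and with $\{\max_j|\delta_j|_2\le n^{-\gamma/2}\}$.

Two facts then hold for $x=g+\xi_j+\delta_j$. If $|g|_\infty\le1$, then $x$ has no cluster. If some run contains $2\lceil\ell\rceil$ indices with $|g_k|>4H$, then $x$ has a cluster.

*No false claims.* Let $j\notin V^0$, and take $c\in\mathcal C$ closest to $m_j$. The vector $g=(m_j-c)\mathbf 1/\sigma_T$ satisfies $|g|_\infty=o(1)$ and $\lambda|g|_2^2\le C\sqrt\ell$. Lemma A.4 with $t=(1+\eta/2)\log p$, and a union bound over $j$, give $\hat V\subset V^0$ with probability tending to one.

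The remainder $\delta_j$ changes $W_0$ by at most $C\lambda_0\sqrt T|\delta_j|_2=o(1)$. If $m_j=0$, apply Lemma A.3 to $\pm\lambda_0\xi_{jk}$ with the same $t$. A union bound gives $\hat I\subset V^0\cup I^0$.

*Varying coefficients.* Let $\|m_j\|_c\ge(1+2\eta)\rho_V$ and $c\in\mathcal C$. Put $\phi=m_j-c$, so that $u=\|\phi\|^2/\rho_V^2\ge1+2\eta$. If the hypothesis of Lemma A.5 on runs fails, then $x$ has a cluster. Otherwise Lemmas A.4 and A.5 give
$$W(x)\ge\big[\{2(1+\vartheta)-o(1)\}u-(1+\theta)\big]\log p-t/\theta, \tag{A.8}$$
except with probability $2e^{-t}+Ce^{-4\ell}$.

If $u\le\ell$, take $t=\theta^2\log p$. The right side of (A.8) is then at least $(1+2\eta-o(1))\log p$. For each $j$, only $O(\ell)$ grid points have $u\le\ell$, because they satisfy $|c-\int m_j|\le\sqrt\ell\,\rho_V$.

If $u>\ell$, take $t=4\ell$. The right side again exceeds $(1+\eta)\log p$.

The total exceptional probability is at most
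$$Cs\ell p^{-\theta^2}+Cs|\mathcal C|e^{-4\ell}.$$
It tends to zero because $\theta>\vartheta$.

*Constant coefficients.* Let $j\in I^0$ with $u=\|m_j\|/\rho_I\ge1+2\eta$. We already know that $j\notin\hat V$. Put $g_0=\|m_j\|/\sigma_T$. If $g_0>4H$, there is a cluster. Otherwise apply Lemma A.3 to $Z_k=\lambda_0\{g_0+\operatorname{sign}(m_j)\xi_{jk}\}$. Here
$$S_1\sim2(1+\vartheta)u\log p,\qquad S_2\le2\log p+\lambda_0g_0S_1,\qquad \lambda_0g_0=o(1).$$
So $W_0$ satisfies (A.8). Take $t=\theta^2\log p$ and a union bound over at most $s$ indices. □

### A.5. Proof of Proposition 3.1

Sub-Gaussian tails give $\max_i|\mathbf X_i|_\infty\le\ell$ with probability $1-o(1/n)$. Put
$$k=\lceil\mu^{-2}\rceil\le2\tau/\ell^5,\qquad \boldsymbol\Gamma_B=|B|^{-1}\sum_{i\in B}(\mathbf X_i\mathbf X_i^\top-\boldsymbol\Sigma_i).$$
Fix a small $\varepsilon>0$. We claim that, with probability $1-o(1/n)$, we have $|u^\top\boldsymbol\Gamma_Bu|\le\varepsilon$ for all $B$ as in (A3) and all $2k$-sparse unit vectors $u$.

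In case (a), the summands of $u^\top\boldsymbol\Gamma_Bu$ are conditionally sub-exponential martingale differences. For fixed $u$ and $B$, a deviation of $\varepsilon/2$ has probability at most $2e^{-c\varepsilon^2\tau}$. The claim follows by a union bound over at most $n^2$ sets $B$ and over $1/4$-nets with at most $(9p)^{2k}$ points in total.

In case (b) we use the following special case of [18, Theorem 3.1]. Let $\mathcal A$ be a set of matrices with bounded Frobenius norms and with operator norms at most $d\le1$. Suppose that its Talagrand functional $\gamma_2$ for the operator norm is at most one. For a standard Gaussian vector $Z$ and $0<t\le1$,
$$P\Big(\sup_{D\in\mathcal A}\big||DZ|_2^2-E|DZ|_2^2\big|>C(\gamma_2+d)+t\Big)\le2e^{-ct^2/d^2}.$$

Here $|B|^{-1/2}(\mathbf X_i^\top u)_{i\in B}=D_uSZ$, where $\|S\|_{\rm op}\le\sqrt{C_0}$. The matrix $|B|^{1/2}D_u$ consists of $|B|$ rows of the circulant matrix of order $n+p$ generated by $u$. For $2k$-sparse unit vectors, the matrices $D_u$ have Frobenius norm one, and
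$$d\le\sqrt{2k/|B|},\qquad \gamma_2\le C\ell^2\sqrt{k/|B|};$$
see [18, proof of Theorem 4.1]. Multiplication by $S$ changes these bounds by a constant factor. Since $k/|B|\le2\ell^{-5}$, the claim follows.

Now order the coordinates of an arbitrary $u$ by absolute value and split them into groups of $k$. The Euclidean norms of the groups sum to at most $|u|_2+|u|_1/\sqrt k$. The claim therefore implies
$$|u^\top\boldsymbol\Gamma_Bu|\le2\varepsilon(|u|_2^2+\mu^2|u|_1^2).$$
Every $\boldsymbol\Sigma_i$ satisfies
$$\max(|u|_2^2/\Lambda_0,\ |u|_\infty^2/\omega_0)\le u^\top\boldsymbol\Sigma_iu\le\Lambda_0|u|_2^2.$$
For small enough $\varepsilon$ this gives (3.1). □

### A.6. Proof of Theorem 3.2

The first limit follows from Theorem 3.1. For the second, fix $\varepsilon\in(0,1)$. We construct two priors:

- prior (V), with $I^0=\emptyset$ and all variations at least $(1-\varepsilon)\rho_V$;
- prior (I), with $V^0=\emptyset$ and all nonzero constants at least $(1-\varepsilon)\rho_I$.

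It suffices to show that the Bayes probability of correct identification tends to zero under each.

*A Gaussian submodel.* As in the lower bounds of [4], we specify the joint Gaussian law of the response and the covariates. Choose $\omega_0\in((1-\varepsilon)\omega,\omega)$ with $1/\omega_0<\Lambda$. For independent $Z_i\sim N(0,1)$ and $\mathbf E_i\sim N(0,\mathbf I_p)$, put
$$Y_i=\sigma Z_i,\qquad \mathbf X_i=\omega_0^{-1/2}\{\mathbf E_i+Z_i\mathbf g(i/n)\}.$$
Then (2.1) holds with independent Gaussian errors that are independent of the covariates. Evaluating $\mathbf g$ at $i/n$ in the last two formulas, we have
$$\mathbf m=\frac{\sigma\sqrt{\omega_0}\,\mathbf g}{1+|\mathbf g|_2^2},\qquad \operatorname{Var}\epsilon_i=\frac{\sigma^2}{1+|\mathbf g|_2^2},\qquad \boldsymbol\Sigma_i=\frac{\mathbf I+\mathbf g\mathbf g^\top}{\omega_0}.$$
So (A1) holds. If $\sup_z|\mathbf g(z)|_2\to0$, then Proposition 3.1(a) gives (A3).

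*The priors.* Let $\varphi_0=1$ and $\varphi_k(z)=\sqrt2\cos(\pi kz)$. Draw a uniform subset $S\subset\{1,\dots,p\}$ of size $s$, and put $g_j=0$ for $j\notin S$.

Under (I), for $j\in S$, put $g_j=n^{-1/2}t_0$ with $t_0^2=(1-\varepsilon)q_n^2$. Then $|\mathbf g|_2\to0$ and $(1-\varepsilon)\rho_I\le\|m_j\|\le L$.

Under (V), for $j\in S$, use independent random signs and put
$$g_j=n^{-1/2}\sum_{k\ge1}\pm t_k\varphi_k,\qquad t_k^2=(1-\varepsilon)\frac{q_n}F\{1-(\pi kb)^{2\beta}\}_+.$$
Riemann sums give
$$\sigma^2\omega\|g_j\|^2\sim(1-\varepsilon)\rho_V^2,\qquad \sigma^2\omega\|g_j^{(\beta)}\|^2\sim(1-\varepsilon)L^2,\qquad \tfrac12\sum_kt_k^4\sim(1-\varepsilon)^2q_n^2.$$
Also $\sup_z|\mathbf g(z)|_2^2\le Csb^{2\beta-1}\to0$, because $s\le n^{2/5}h$.

The function $|\mathbf g|_2^2$ is a cosine polynomial with frequencies at most $2/b$. By Bernstein's inequality for trigonometric polynomials, the $i$th derivative of $(1+|\mathbf g|_2^2)^{-1}-1$ is uniformly $o(b^{-i})$, for $0\le i\le\beta$. Since $\|g_j^{(i)}\|\le Cb^{\beta-i}$, Leibniz's rule gives (A2). Since $\int g_j=0$, we also have $\|m_j\|_c\ge(1-\varepsilon)\rho_V$.

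*Comparison with a sequence model.* Let $t^{(j)}$ be the coefficient vector of $\sqrt n\,g_j$ in the basis $(\varphi_k)_{0\le k\le1/b}$. Given $Z=(Z_i)$, the columns $\sqrt{\omega_0}(X_i^{(j)})_i$ are independent $N(Dt^{(j)},\mathbf I_n)$, where $D_{ik}=n^{-1/2}Z_i\varphi_k(i/n)$.

Each entry of $D^\top D-\mathbf I$ has mean $O(1/(nb))$ and variance $O(1/n)$. As $nb^2\to\infty$, there are numbers $a_n\to1$ such that $\|D\|_{\rm op}\le a_n$ with probability tending to one.

On this event the data can be simulated from $Z$ and independent vectors $N_j\sim N(a_nt^{(j)},\mathbf I)$. To do so, add to $DN_j/a_n$ independent Gaussian noise with covariance $\mathbf I-DD^\top/a_n^2$. The law of $Z$ does not depend on the parameters. It therefore suffices to show that $S$ cannot be recovered from $N_1,\dots,N_p$.

*Failure of the Bayes rule.* This step follows the white noise theory in [2, 15]. Let $P_0$ and $P_1$ be the laws of $N_j$ for $j\notin S$ and $j\in S$. Put $\mathcal L_j=\log(dP_1/dP_0)(N_j)$. Given $S$, these variables are independent. The Bayes rule selects the $s$ largest of them.

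Put $v=t_0^2$ under (I) and $v=\frac12\sum t_k^4$ under (V). In both cases $v\sim2\varrho^2(1+\vartheta)^2\log p$ for a constant $\varrho<1$. For each fixed real $u$,
$$v^{-1}\log E_0e^{u\mathcal L}\to(u^2-u)/2.$$
Under (I) this is immediate. Under (V) it follows from $\max_kt_k\to0$ and the expansion
$$E\{e^{-t^2/2}\cosh(tZ_1)\}^u=1+u(u-1)t^4/4+O(t^6).$$
Moreover, $E_1e^{u\mathcal L}=E_0e^{(u+1)\mathcal L}$. By the Gärtner–Ellis theorem [8, Theorem 2.3.6], $\mathcal L/v+1/2$ satisfies a large deviation principle with speed $v$. The rate function is $y^2/2$ under $P_0$ and $(y-1)^2/2$ under $P_1$.

Choose $y\ne1$ with $1<(1+\vartheta)y<1/\varrho$, and put $x=(y-1/2)v$. Then
$$(p-s)P_0(\mathcal L>x)=p^{1-\varrho^2(1+\vartheta)^2y^2+o(1)}\to\infty.$$
If $y>1$, then $P_1(\mathcal L<x)\to1$. If $y<1$, then $\vartheta>0$ and $(1+\vartheta)(1-y)<\vartheta$, so
$$sP_1(\mathcal L<x)\ge p^{\vartheta^2(1-\varrho^2)+o(1)}\to\infty.$$
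In either case, with probability tending to one,
$$\min_{j\in S}\mathcal L_j<x<\max_{j\notin S}\mathcal L_j.$$
On this event the Bayes rule fails. □
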